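# The Effective Sample Size for Locating a Peak in Sparse Unit-rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When a unit-rank regression has a sparse left singular vector and a smooth right singular vector, interest often centers on the smooth curve and its peak. We determine how accurately they can be estimated under independent Gaussian errors and an orthogonal design. The answer depends on one number, $J$, the worst-case amount of signal energy that coordinatewise denoising can recover from the sparse vector. Suppose that the class of curves satisfies an entropy condition and that $J$ grows faster than every power of the logarithm of the number of responses. Then, for every bounded loss, the minimax risk lies asymptotically between those of white-noise experiments with sample sizes $(1\pm\varepsilon)J$. This gives the exact asymptotic minimax error for the peak of a triangular curve and the minimax rate for a strongly concave one. The peak can be located at a polynomial rate throughout the interior of the detectable region for rare and weak signals. In part of that region, the unweighted multiplicative lasso-fusion penalty, minimized over triangles, has no sparse fit with a consistent off-center peak.

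## 1 Introduction

This article concerns the unit-rank regression
$$S=d\,uv^\top G+E, \tag{1.1}$$
where $S$ is an $m\times T$ response matrix, $G$ is an $n\times T$ covariate matrix, and $u,v$ are unit vectors. The entries of $E$ are independent $N(0,\sigma^2)$ variables, independent of $G$, with $\sigma$ known. We take $GG^\top=TI_n$. The sufficient statistic $Y=SG^\top/(\sigma\sqrt T)$ then satisfies
$$Y=\theta v^\top+Z,\qquad \theta=\sqrt T\,du/\sigma, \tag{1.2}$$
where $Z$ has independent standard normal entries. The curve $v$ lies in a class $\mathcal V$, and the nuisance vector lies in
$$\Theta=\{\theta\in\mathbb R^m:\ \|\theta\|_0\le s,\ \|\theta\|\ge D\}.$$
Limits are taken along sequences in which $m,n,s,D$ and $\mathcal V$ may all vary.

Chen, Chan and Stenseth (2010) used (1.1) to study larval drift of cod, with $u$ recording the affected fjords and $v$ the spawning curve. Their penalty multiplies a lasso term in $u$ by a fusion term in $v$. For fixed dimensions, they proved asymptotic normality and selection consistency of a local minimizer. In their data, four tuning criteria selected between one and eleven of the eighteen fjords, yet all returned the same triangular curve. This raises the question of how well the curve and its peak can be determined when the responses cannot be reliably selected.

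Bounds for the whole coefficient matrix (Yang et al., 2016; Ma et al., 2020; Chen et al., 2022) give consistency for $v$ only when $D^2\gg s\log(m/s)$. When $u$ is unrestricted, the rates for $v$ are governed by $D^4/(D^2+m)$ (Cai and Zhang, 2018; Cai et al., 2021). Jin et al. (2017) found phase boundaries for recovering cluster labels from sparse features. Montanari and Wu (2024) studied diverging aspect ratios under fixed priors. The closest antecedent of our information formula is the errors-in-variables bound of Bickel and Ritov (1987), which concerns a finite-dimensional parameter and a fixed nuisance distribution.

We obtain a comparison that is sharp in the constant, allows nonparametric curves, and covers arbitrary sparse nuisance vectors. Let $\mathcal R$ be the minimax risk over $\Theta\times\mathcal V$ for a loss that takes values in $[0,1]$ and does not involve $\theta$. Let $\mathcal R_0(N)$ be the minimax risk when one instead observes $\sqrt N\,v+z$, with $z\sim N(0,I_n)$. For the number $J$ defined in Section 2, and under conditions C1 and C2 of Section 4, we prove that for each fixed $\varepsilon\in(0,1)$,
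$$\mathcal R_0\{(1+\varepsilon)J\}-o(1)\ \le\ \mathcal R\ \le\ \mathcal R_0\{(1-\varepsilon)J\}+o(1). \tag{1.3}$$
The left inequality limits every possible improvement on the penalized estimator of the curve. The right inequality shows that this limit can be reached.

Section 2 defines $J$ and gives the procedure. Section 3 evaluates $J$, treats the peak, and examines the multiplicative penalty. Section 4 proves (1.3) independently of Section 3, and Section 5 discusses limitations.

## 2 Reduction to White Noise

### 2.1 The Effective Sample Size

For $X\sim N(\theta,I_m)$, define
$$J(\theta)=\sup_\psi\sum_{i=1}^m E\{2\theta_i\psi(X_i)-\psi(X_i)^2\},\qquad J=\inf_{\theta\in\Theta}J(\theta), \tag{2.1}$$
where $\psi$ ranges over odd functions with finite second moments. Thus $J(\theta)$ is $\|\theta\|^2$ minus the risk of the best odd coordinatewise estimator of $\theta$.

Let $\Pi_\theta$ put mass $1/(2m)$ at each of $\pm\theta_1,\dots,\pm\theta_m$. The supremum is attained by the posterior mean $\delta_\theta$ under $\Pi_\theta$. This function is odd and nondecreasing, and
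$$\sum_i\theta_iE\delta_\theta(X_i)=\sum_iE\delta_\theta(X_i)^2=J(\theta). \tag{2.2}$$
Optimizing over multiples of a given $\psi$ yields
$$J(\theta)\ge\Big\{\sum_i\theta_iE\psi(X_i)\Big\}^2\Big/\sum_iE\psi(X_i)^2. \tag{2.3}$$
For odd nondecreasing $\psi$, each term $\theta_iE\psi(X_i)$ is nonnegative, and $E\psi(X_i)^2$ is nondecreasing in $|\theta_i|$.

The choice $\psi(x)=x$ gives $J(\theta)\ge\|\theta\|^2-m$ and $J\ge D^4/(D^2+m)$. Since $J\le D^2$, we have $J\sim D^2$ when $m$ is fixed and $D\to\infty$.

Soft thresholding at $t$ has risk at most $e^{-t^2/2}+\min(\theta_i^2,1+t^2)$ in coordinate $i$ (Donoho and Johnstone, 1994). Hence
$$J(\theta)\ge\sum_i(\theta_i^2-1-t^2)_+-me^{-t^2/2}. \tag{2.4}$$

### 2.2 The Algorithm

Given $y\sim N(\mu,I)$ and weights with $\sum a_j^2\le1$, auxiliary Gaussian noise produces independent vectors distributed as $N(a_j\mu,I)$. We call this *splitting*, and apply it to matrices row by row.

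With $\gamma$ the entropy exponent in C1, put
$$\ell=\log(m+J),\qquad \eta=\ell^{-2},\qquad \Delta=J^{-1/(2+\gamma)}.$$
Let $\mathcal N\subset\mathcal V$ be a smallest $\Delta$-net. For $x\in\mathbb R^m$, let $\mathcal K(x)$ consist of the unit vectors $(\psi(x_i))_{i\le m}$ with $\psi$ odd and nondecreasing. Write $P_w=I-ww^\top$.

**White-noise Reduction Algorithm**

1. Mark each row independently with probability $\eta$. Split $Y$ into $Y^a,Y^b$, with weights $(1,0)$ on marked rows and $(\sqrt\eta,\sqrt{1-\eta})$ on the others.
2. Split $Y^a$ into $Y_1,Y_2,Y_3$ with weights $\sqrt{1-2\eta},\sqrt\eta,\sqrt\eta$. Let $(\hat a,\hat w)$ maximize $a^\top Y_2w'$ over $w'\in\mathcal N$ and $a\in\mathcal K(Y_1w')$. Let the pilot $w$ maximize $\hat a^\top Y_3w'$ over $w'\in\mathcal N$.
3. Split $Y^b$ into $Y_4,Y_5$ with weights $\sqrt{1-\eta},\sqrt\eta$. Let $a$ maximize $a^\top Y_5w$ over $\mathcal K(Y_4w)$, and set $\hat A=\sqrt{(1-\eta)/\eta}\;a^\top Y_5w$.
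4. Put $b=\sqrt{(1-\varepsilon)J}$. If $\hat A<b$, return zero. Otherwise set $q=b/\hat A$ and return
$$W=(b+\zeta_0)w+P_w\big(qY_4^\top a+\sqrt{1-q^2}\,\zeta\big),$$
where $\zeta_0\in\mathbb R$ and $\zeta\in\mathbb R^n$ are fresh standard normal variables.

Regressing one noisy copy on another follows Ignatiadis and Sun (2024). Weighting the rows by a function of an independent component of the data is a device of Kleibergen (2002). Localization by a pilot follows Nussbaum (1996).

## 3 Application to the Spawning Peak

Below, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Positive constants $c,C$ may change from line to line.

### 3.1 Rare and Weak Effects

Fix $\beta\in(0,1)$ and $\rho>0$. Let $m\to\infty$ with
$$s=\lfloor m^{1-\beta}\rfloor,\qquad D^2=2\rho s\log m. \tag{3.1}$$
Define
$$\kappa(\rho)=\begin{cases}1-2\beta+2\rho,&0<\rho\le\beta/3,\\ 1-(\beta+\rho)^2/(4\rho),&\beta/3\le\rho\le\beta.\end{cases}$$

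**Proposition 1.** *Assume (3.1).*

*(i) If $\rho\le\beta$, then $J=m^{\kappa(\rho)+o(1)}$.*

*(ii) If $\rho>\beta$, then $J\sim(1-\beta/\rho)D^2$.*

*(iii) If $\rho\le\beta$ and $\kappa(\rho)<0$, then under some prior on $\Theta$, the total variation distance between the laws of $Y$ and $Z$ tends to zero uniformly in $v$.*

*Proof:* (i) For the upper bound, let $\theta$ have $s$ entries equal to $a=\sqrt{2\rho\log m}$ and the rest zero. For every $t>0$,
$$J(\theta)\le2\int_0^\infty\frac{\{sa\,\phi(x-a)/2\}^2}{(m-s)\phi(x)+s\phi(x-a)/2}\,dx\le a^2\Big\{\frac{s^2e^{a^2}}{m-s}\Phi(t-2a)+s\bar\Phi(t-a)\Big\}.$$
At $t=(\beta+\rho)\sqrt{2\log m}/(2\sqrt\rho)$, this is at most $m^{\kappa(\rho)+o(1)}$.

For the lower bound, take any $\theta\in\Theta$ and $\rho'\in(0,\rho)$. The entries with $\theta_i^2\ge2\rho'\log m$ have sum of squares at least $2(\rho-\rho')s\log m$. If those with $\theta_i^2>8\log m$ supply half of this amount, (2.4) with $t^2=2\log m$ gives $J(\theta)\ge s$. This suffices because $\kappa\le1-\beta$.

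Otherwise at least $(\rho-\rho')s/8$ entries satisfy $\theta_i^2\ge2\rho'\log m$. Take $\psi(y)=\operatorname{sign}(y)1(|y|>t)$, where
$$t=x\sqrt{2\log m},\qquad x=\min\Big\{2\sqrt{\rho'},\ \frac{\beta+\rho'}{2\sqrt{\rho'}}\Big\}.$$
If $|\theta_i|\le1/t$, then $\Pr(|X_i|>t)\le C\bar\Phi(t)$. If $|\theta_i|>1/t$, then $\bar\Phi(t+|\theta_i|)\le e^{-2}\bar\Phi(t-|\theta_i|)$, so $\theta_iE\psi(X_i)\ge ct^{-1}\Pr(|X_i|>t)$.

Let $M$ be the sum of $\Pr(|X_i|>t)$ over the latter entries. Then $M\ge m^{1-\beta-(x-\sqrt{\rho'})^2+o(1)}$, and this exponent is at most $1-x^2$. By (2.3),
$$J(\theta)\ge\frac{c\,M^2}{t^2\{m\bar\Phi(t)+M\}}\ge m^{\kappa(\rho')+o(1)}.$$
Let $\rho'\uparrow\rho$.

(ii) The lower bound is (2.4) with $t^2=2\log(m/s)$. For the upper bound, give $s-1$ entries the value $\sqrt{2\rho'\log m}$, where $\rho'<\beta$, and put the remaining energy in $\theta_1$. By (2.1) and the calculation in (i), $J(\theta)\le\theta_1^2+o(s)$. Let $\rho'\uparrow\beta$.

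(iii) Choose $\rho'\in(\rho,\beta)$ with $\kappa(\rho')<0$. Let $\theta^0$ have $\lfloor s-s^{2/3}\rfloor$ entries equal to $\sqrt{2\rho'\log m}$ and the rest zero. A vector of $m$ independent draws from $\Pi_{\theta^0}$ lies in $\Theta$ with probability tending to one, so conditioning on that event is negligible.

Each row then has density $L(y^\top v)$ relative to pure noise, where $L'/L=\delta_{\theta^0}$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\int L\log L\,\phi\le\frac12\int(L'/L)^2L\phi$. The total Kullback–Leibler divergence is therefore at most $J(\theta^0)/2\to0$. ∎

*Remark:* The curve $\kappa=0$ is the detection boundary of Ingster (1997) and Donoho and Jin (2004). Exponents of the same form arise in sparse classification (Donoho and Jin, 2009). For $\rho<\beta$ we have $J=o(D^2)$. At the worst $\theta$, odd coordinatewise estimators then do asymptotically no better than zero, even with $v$ known. Nevertheless, (1.3) applies whenever $\kappa>0$.

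### 3.2 Triangular and Concave Curves

A function $f$ on $[0,1]$ gives a curve $v$ by evaluation at $(j-1)/(n-1)$, $j=1,\dots,n$, followed by normalization. Let $\tau$ denote the maximizer of $f$. We consider two classes.

- The *triangles* $v_\tau$ come from $f_\tau(x)=\min\{x/\tau,(1-x)/(1-\tau)\}$, with $\tau\in[\tau_0,1-\tau_0]$ and $\tau_0\in(0,1/2)$ fixed.
- The *strongly concave curves* have $0\le f\le2$, with $f(x)+x^2/2$ concave.

Both classes satisfy C1 with $\gamma=1$. Indeed, their members are nonnegative differences of two bounded monotone functions, with mean squares bounded away from zero. Bounded monotone functions have $r$-entropy $O(1/r)$ in $L_2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5).

**Proposition 2.** *Assume C2.*

*(i) For triangles with $n\to\infty$, and every $x>0$,*
$$\inf_{\hat\tau}\sup_{\theta\in\Theta,\ \tau}\Pr\Big\{|\hat\tau-\tau|>x\sqrt{\tau(1-\tau)/J}\Big\}\to2\bar\Phi(x).$$

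*(ii) For strongly concave curves with $nJ^{-1/5}\to\infty$, the minimax rate in probability for $\tau$ is $J^{-1/5}$.*

*Proof:* By (1.3), it suffices to make the classical white-noise calculations (Ibragimov and Has'minskii, 1981) at sample sizes $N=(1\pm\varepsilon)J$.

(i) We have $\int f_\tau^2=1/3$ and $\int(\partial_\tau f_\tau)^2=1/\{3\tau(1-\tau)\}$. The map $\tau\mapsto v_\tau$ is uniformly bi-Lipschitz. Its one-sided derivatives satisfy
$$\|\dot v_\tau\|^2=\frac{1+o(1)}{\tau(1-\tau)},\qquad \|\dot v_\tau-\dot v_{\tau'}\|^2\le C(|\tau-\tau'|+n^{-1}).$$
The log-likelihood ratio at $\tau+h/\sqrt N$ is thus $h\,z^\top\dot v_\tau-h^2\|\dot v_\tau\|^2/2+o_p(1)$, uniformly for bounded $h$.

The bi-Lipschitz property makes least squares uniformly $\sqrt N$-consistent, so its worst-case error probability tends to $2\bar\Phi(x\sqrt{1\pm\varepsilon})$. The local asymptotic minimax theorem gives the same lower bound. Let $\varepsilon\downarrow0$.

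(ii) Divide $[0,1]$ into bins of length $k\asymp N^{-1/5}$, and choose the bin with the largest observed average. Consider a bin at distance at least $jk$ from $\tau$, where $j\ge4$. Its average of $f$ falls below that of the first whole bin on the same side by at least $cj^2k^2$. It is therefore chosen with probability at most $e^{-cj^4}$. Summing over $j$ gives error $O_p(k)$.

Conversely, compare $f_0(x)=1-(x-\frac12)^2$ with $f_0(x)+k^2\chi\{(x-\frac12)/k\}$. Here $\chi$ is smooth and compactly supported, with $|\chi''|\le1$ and $\chi'(0)\ne0$. The peaks differ by $ck$, while the Kullback–Leibler divergence is $O(Nk^5)=O(1)$. The two-point bound completes the proof. ∎

Thus the vertex of a triangle can be estimated as accurately as a binomial proportion from $J$ trials.

### 3.3 The Multiplicative Penalty

With unit weights, the criterion of Chen et al. (2010, Section 4.4) becomes
$$\tfrac12\|Y-\vartheta v^\top\|_F^2+\lambda\|\vartheta\|_1\mathrm{Pe}(v),\qquad \mathrm{Pe}(v)=|v_1|+\sum_{j=2}^{n-1}|v_{j+1}-2v_j+v_{j-1}|+|v_n|. \tag{3.2}$$
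The threshold applied to the responses depends on the fitted curve. This biases the peak even when the curve is known to be a triangle.

**Proposition 3.** *Assume (3.1) with $\rho\le\beta$, and let $n\to\infty$. Let $\theta$ have $s$ entries equal to $\sqrt{2\rho\log m}$ and the rest zero, and let $v=v_\tau$ for a fixed $\tau\ne1/2$. Fix $\nu\in(0,1)$ and a sequence $r_m\to0$. With probability tending to one, there is no $\lambda$ for which a global minimizer of (3.2) over $\vartheta$ and the triangles satisfies both*
$$1\le\|\hat\vartheta\|_0\le m^{1-\nu}\quad\text{and}\quad|\hat\tau-\tau|\le r_m.$$

*Proof:* Write $y_i,z_i$ for the rows of $Y,Z$, and put $t_m=\sqrt{2\log m}$. After minimization over $\vartheta$, the fitted peak maximizes
$$F(\tau')=\sum_i\{|y_i^\top v_{\tau'}|-\lambda\mathrm{Pe}(v_{\tau'})\}_+^2.$$
For a deterministic unit vector $w$, the count $N_w(x)=\#\{i:|\theta_i+z_i^\top w|>xt_m\}$ has mean $m^{g(x)+o(1)}$, where
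$$g(x)=\max\{1-x^2,\ 1-\beta-(x-\sqrt\rho)_+^2\}.$$
Since $\rho\le\beta$, the function $g$ is continuous and strictly decreasing on $[0,\infty)$.

Apply Markov's and Chebyshev's inequalities on a fine grid and use monotonicity. With probability tending to one, uniformly for bounded $x$, we get $N_w(x)\le m^{g(x)+o(1)}$. The matching lower bound holds wherever $g$ is bounded below by a positive constant.

The Lipschitz property of $v_\tau$ and Gaussian tail bounds also give
$$\max_i\sup_{|\tau'-\tau|\le r_m}|y_i^\top(v_{\tau'}-v_\tau)|=o_p(t_m),\qquad \max_i|y_i^\top v_\tau|\le3t_m,$$
the second with probability tending to one.

On these events, suppose that some $\lambda$ has both stated properties, and set $x=\lambda\mathrm{Pe}(v_\tau)/t_m$. Sparsity of the fit forces $x\ge x_0$, for a constant $x_0(\nu)>0$. Since the fit is nonzero, $x$ is bounded and $g(x)\ge-o(1)$. Moreover, $F(\hat\tau)\le m^{g(x)+o(1)}$.

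Now $\mathrm{Pe}(v_{\tau'})/\mathrm{Pe}(v_\tau)\to\tau(1-\tau)/\{\tau'(1-\tau')\}$ uniformly. Moving toward $1/2$ reduces this ratio to first order, but reduces $v_\tau^\top v_{\tau'}$ only to second order. We can therefore fix $\tau_1$ and $\omega>0$ such that the ratio tends to $1-3\omega$ and $1-v_\tau^\top v_{\tau_1}\le\omega x_0$.

Every row counted by $N_{v_{\tau_1}}\{(1-\omega)x\}$ has $|y_i^\top v_{\tau_1}|\ge(1-2\omega)xt_m$, and so contributes at least one to $F(\tau_1)$. Hence $F(\tau_1)\ge m^{g((1-\omega)x)-o(1)}>F(\hat\tau)$, a contradiction. ∎

## 4 Theoretical Properties

We use the following conditions.

**C1.** All $v,v'\in\mathcal V$ satisfy $v^\top v'\ge0$. For fixed $C_0$ and $\gamma\in(0,2)$, and every $r\in(0,1)$, the class $\mathcal V$ contains an $r$-net whose log-cardinality is at most $C_0r^{-\gamma}$.

**C2.** $J\to\infty$, and $J/\ell^k\to\infty$ for every fixed $k$, where $\ell=\log(m+J)$.

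The first part of C1 identifies the sign of $v$. We write $\Lambda$ for a fixed power of $\ell$ that may change from line to line. The conditions imply
$$\log|\mathcal N|\le C_0J\Delta^2,\qquad \Lambda\Delta\to0,\qquad \Lambda\sqrt J\Delta^2\to0. \tag{4.1}$$
"With high probability" means with probability tending to one. The arguments apply to arbitrary sequences of admissible parameters, so their conclusions are uniform.

The squared norm of the projection of a standard normal vector onto the monotone cone in $\mathbb R^m$ has mean $\sum_{k\le m}1/k$ (Amelunxen et al., 2014). A signed permutation maps $\mathcal K(x)$ into that cone. Gaussian concentration therefore gives, for $z$ independent of $x$,
$$\Pr\Big\{\sup_{a\in\mathcal K(x)}|a^\top z|>\sqrt{1+\log m}+t\Big\}\le2e^{-t^2/2}. \tag{4.2}$$

### 4.1 Attaining the Bound

**Lemma 1.** *Suppose that $\ell\to\infty$ and $J(\theta)/\ell\to\infty$.*

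*(i) For $X\sim N(\theta,I)$, some $a\in\mathcal K(X)$ satisfies $a^\top\theta\ge\{1-o_p(1)\}\sqrt{J(\theta)}$.*

*(ii) If $k\le1$ and $(1-k)\ell\to0$, then $J(k\theta)\ge\{1-o(1)\}J(\theta)$.*

*Proof:* Write $\delta=\delta_\theta$, and let $f$ be the density of $\Pi_\theta*N(0,1)$. As in Jiang and Zhang (2009), Jensen's inequality under the posterior gives
$$e^{\{\delta(x)-x\}^2/2}\le\{\sqrt{2\pi}f(x)\}^{-1}\le2m\,e^{(x-\theta_i)^2/2}.$$
Thus $|\delta(\theta_i+z)-\theta_i|\le B(z)$, where $B(z)=2|z|+2\sqrt\ell$.

Put $t=10\sqrt\ell$. For standard normal $z$ and $1\le\varsigma\le2$, Cauchy–Schwarz and $\|\theta\|^2\le J(\theta)+m$ yield
$$\sum_iE\{\delta(\theta_i+\varsigma z)^2B(\varsigma z)^2;\ |\varsigma z|>t\}\le C\ell^2(\|\theta\|^2+m)e^{-6\ell}=o\{J(\theta)\}. \tag{4.3}$$

(i) Let $\delta_i=\delta(X_i)$ and $B_i=B(X_i-\theta_i)$. Since $\theta_i^2\le2E\delta_i^2+2EB_i^2$ and $\operatorname{Var}\delta_i\le\min(E\delta_i^2,EB_i^2)$, we have $\operatorname{Var}(\theta_i\delta_i)\le C\ell E\delta_i^2$. With $\tilde\delta_i$ an independent copy,
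$$\operatorname{Var}(\delta_i^2)=\tfrac12E\{(\delta_i-\tilde\delta_i)^2(\delta_i+\tilde\delta_i)^2\}\le4E(B_i^2\delta_i^2)+4EB_i^2E\delta_i^2.$$
By (2.2) and (4.3), both $\sum\theta_i\delta_i$ and $\sum\delta_i^2$ have mean $J(\theta)$ and variance $O\{\ell J(\theta)\}$. Normalizing $(\delta_i)$ proves (i).

(ii) Apply (2.3) to $k\theta$ with $\psi(x)=\delta(x/k)$. For $x,h\ge0$,
$$k\phi\{k(x-h)\}(1-e^{-2k^2hx})\ge k^3\phi(x-h)(1-e^{-2hx}).$$
Integrate against $h\delta(x)$ over $x>0$, with $h=|\theta_i|$. This shows that $\sum k\theta_iE\delta(\theta_i+z/k)\ge k^4J(\theta)$.

On $[-t,t]$, the density of $z/k$ is at most $\{1+o(1)\}\phi$. By (4.3), the denominator in (2.3) is therefore at most $\{1+o(1)\}J(\theta)$. ∎

**Lemma 2.** *Assume C2 and $J(\theta)\ge J$. Let $\theta^a,\theta^b$ be the nuisance vectors of $Y^a,Y^b$. With high probability, $J(\theta^a)\ge J/\Lambda$ and $J(\theta^b)\ge\{1-o(1)\}J$.*

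*Proof:* Put $p_i=\theta_iE\delta_\theta(X_i)\ge0$, so that $\sum p_i=J(\theta)$. If (2.3) is used with $\psi=\delta_\theta$ at a coordinatewise contraction of $\theta$, its denominator is at most $J(\theta)$.

By Markov's inequality, the marked $p_i$ sum to at most $\sqrt\eta J(\theta)$ with high probability. Setting the marked entries to zero thus leaves information at least $(1-\sqrt\eta)^2J(\theta)$. Lemma 1(ii) gives the claim for $\theta^b$.

For $\theta^a$, let $H=\{i:|\theta_i|>\ell^2\}$. If $\|\theta_H\|^2\ge J(\theta)/4$, then (2.4) with $t^2=2\ell$ gives $J(\theta^a)\ge\eta J(\theta)/8-1$.

Otherwise, Cauchy–Schwarz gives $\sum_Hp_i\le J(\theta)/2$. The remaining $p_i$ are at most $C\ell^4$, by the bound on $\delta_\theta$ in Lemma 1. Chebyshev's inequality shows that the marked ones sum to at least $\eta J(\theta)/4$ with high probability. Then (2.3) gives $J(\theta^a)\ge\eta^2J(\theta)/16$. ∎

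**Lemma 3.** *Assume C1 and C2.*

*(i) If $w$ maximizes $(b_1v+z)^\top w'$ over $\mathcal N$, where $z\sim N(0,I_n)$ and $b_1\ge\sqrt J/\Lambda$, then $\|w-v\|\le\Lambda\Delta$ with high probability.*

*(ii) The same conclusion holds for the pilot in Step 2 when $J(\theta)\ge J$.*

*Proof:* Choose $w_0\in\mathcal N$ within $\Delta$ of $v$.

(i) By a union bound and (4.1), with high probability $z^\top(w'-w_0)\le\Lambda\sqrt J\Delta\|w'-w_0\|$ for all $w'\in\mathcal N$. Comparing $w$ with $w_0$ gives $\|w-v\|^2\le\Delta^2+\Lambda\Delta(\|w-v\|+\Delta)$, which proves (i).

(ii) Condition on marks satisfying Lemma 2. The vector $Y_1w_0$ has mean $k\theta^a$ with $(1-k)\ell\to0$. Lemma 1 supplies $a_0\in\mathcal K(Y_1w_0)$ with $a_0^\top\theta^a\ge\{1-o_p(1)\}\sqrt{J(\theta^a)}$.

By (4.2) and a union bound, all candidates in Step 2 satisfy, with high probability,
$$|\eta^{-1/2}a^\top Y_2w'-(a^\top\theta^a)(v^\top w')|\le\Lambda\sqrt J\Delta=o\{\sqrt{J(\theta^a)}\}.$$
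Since $0\le v^\top\hat w\le1$, it follows that $\hat a^\top\theta^a\ge\sqrt J/\Lambda$. Given $\hat a$, the vector $Y_3^\top\hat a$ has law $N\{\sqrt\eta(\hat a^\top\theta^a)v,I\}$, so (i) applies. ∎

**Theorem 1.** *Assume C1 and C2, and fix $\varepsilon\in(0,1)$. The total variation distance between the law of $W$ and $N\{\sqrt{(1-\varepsilon)J}\,v,I_n\}$ tends to zero, uniformly over $v\in\mathcal V$ and all $\theta$ with $J(\theta)\ge J$.*

*Proof:* Condition on marks and a pilot satisfying Lemmas 2 and 3. Put $k=v^\top w$, so that $1-k\le\Lambda\Delta^2$. Let $\vartheta=\sqrt{1-\eta}\,\theta^b$ and $A=a^\top\vartheta$.

By Lemma 1, some member of $\mathcal K(Y_4w)$ has inner product at least $\{1-o_p(1)\}\sqrt J$ with $\vartheta$. Applying (4.2) to the noise in $Y_5w$ gives, with high probability,
$$|\hat A-kA|\le\ell^2,\qquad \hat A\ge\{1-o(1)\}\sqrt J\ge b.$$
Both $a$ and $\hat A$ depend only on $Y_4w$ and $Y_5w$, which are independent of $Y_4P_w$. Given these two vectors, $W$ is normal with identity covariance and mean $bw+qAP_wv$.

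The difference between this mean and $bv$ is
$$b(1-k)w+b(A/\hat A-1)P_wv.$$
Since $|A/\hat A-1|\le C(1-k)+C\ell^2/\hat A$, its norm is at most $\Lambda(\sqrt J\Delta^2+\Delta)$. This tends to zero by (4.1). ∎

### 4.2 The Lower Bound

**Theorem 2.** *Assume C1 and C2, and fix $\varepsilon\in(0,1)$. There are a prior on $\Theta$ and a randomized map, neither depending on $v$, with the following property. Applied to an observation from $N\{\sqrt{(1+\varepsilon)J}\,v,I_n\}$, the map reproduces the law of $Y$ under that prior to within $o(1)$ in total variation, uniformly over $v\in\mathcal V$.*

*Proof:* We construct the prior, approximate the law of a row, and then simulate that approximation.

*The prior.* Choose $\theta^*\in\Theta$ with $J(\theta^*)\le J+1$, and set $\theta=(1+2\eta)\theta^*$. Lemma 1(ii), applied to $\theta\in\Theta$, gives $J(\theta)\sim J$. Let $H=\{i:|\theta_i|>\ell\}$, and let $\theta'$ be the subvector of the other $m'$ entries. We claim that
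$$\|\theta_H\|^2+J(\theta')\le\{1+o(1)\}J. \tag{4.4}$$
Let $\psi(x)$ be the projection of $\delta_{\theta'}(x)$ onto $[x-t,x+t]$, where $t=10\sqrt\ell$. If $m'=0$, take $\psi(x)=x$. On $H$, this odd rule has risk $O(\ell)=o(\theta_i^2)$ per coordinate.

Outside $H$, projection cannot increase the error when $|z_i|\le t$. The other outcomes add at most $4mE(z^2;|z|>t)=o(1)$ to the total risk. Substituting $\psi$ in (2.1) proves (4.4).

If $\|\theta'\|^2\le\eta J$, then $\|\theta\|^2\le(1+\varepsilon)J$ eventually. In that case, use the point mass at $\theta$ and generate $Y$ exactly by splitting the observation.

Otherwise, keep $\theta_H$ fixed. Draw the other entries independently from the law $\Pi$ that equals $\Pi_{\theta'}$ with probability $1-\eta$ and is zero otherwise.

The number $s'$ of nonzero entries of $\theta'$ is at least $\eta J/\ell^2$. The number of nonzero draws has mean $(1-\eta)s'$ and variance at most $s'$. Their sum of squares has mean $(1-\eta)\|\theta'\|^2$ and variance at most $\ell^2\|\theta'\|^2$. With high probability, the whole vector is therefore $s$-sparse, with squared norm at least $(1-2\eta)(1+2\eta)^2D^2\ge D^2$. Conditioning on $\Theta$ changes its law by $o(1)$, so we may work with the unconditioned prior.

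*The law of a row.* A row outside $H$ has density $L(y^\top v)$ relative to $N(0,I_n)$, where
$$L(x)=\int\cosh(ax)e^{-a^2/2}\,\Pi(da).$$
Put $\delta=L'/L$ and $\mu=L''/L$, and let $X$ have density $L\phi$. Since $\delta$ is the posterior mean, $E\delta(X)^2$ is the $\Pi$-average of $E\{2a\delta(a+z)-\delta(a+z)^2\}$. The added atom at zero contributes a nonpositive amount. Hence
$$m'E\delta(X)^2\le J(\theta'). \tag{4.5}$$

Because $\Pi$ is supported on $[-\ell,\ell]$, we have $|\delta|\le\ell$ and $0\le\delta'\le\mu\le\ell^2$. Also, $\log\mu$ is $2\ell$-Lipschitz. The inequality $\coth y\le1+1/y$ for $y>0$ gives $\mu(x)\le2\ell|\delta(x)|$ when $|x|\ge1/\ell$. A shift by $2/\ell$ carries the excluded interval onto $(1/\ell,3/\ell)$ and changes $\mu^2L\phi$ by a bounded factor. Consequently,
$$E\mu(X)^2\le C\ell^2E\delta(X)^2. \tag{4.6}$$

Fix a unit vector $w$ within $\Lambda\Delta$ of $v$, and write $v=kw+\alpha e$, with $\alpha\ge0$ and $e$ a unit vector orthogonal to $w$. Define an approximating row by letting $y^\top w=X$ and, given $X$, letting $P_wy\sim N\{\delta(X)P_wv,P_w\}$.

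In the coordinates $x=y^\top w$ and $\xi=y^\top e$, the log-ratio of the true density to the approximating density is
$$R=\log L(kx+\alpha\xi)-\log L(x)-\alpha\delta(x)\xi+\alpha^2\delta(x)^2/2.$$
Taylor's theorem gives, for some $\tilde x$ between $x$ and $kx+\alpha\xi$,
$$R=(k-1)x\delta(x)+\tfrac12\alpha^2\delta(x)^2+\tfrac12\delta'(\tilde x)\{(k-1)x+\alpha\xi\}^2.$$
On the square $|x|,|\xi|\le2\ell$, we have $\ell|\tilde x-x|\to0$. Therefore, on this square and eventually,
$$|R|\le\Lambda\alpha^2\{|\delta(x)|+\mu(x)\}\le1.$$
Both laws give the complement probability at most $4e^{-\ell^2/2}$. By (4.4)–(4.6), the squared Hellinger distances of the $m'$ rows sum to at most $\Lambda\Delta^4J+o(1)$, which tends to zero.

For $i\in H$, approximate the row by $N(\theta_iw+\theta_iP_wv,I)$. The combined change in the mean has norm $(1-k)\|\theta_H\|\to0$. The approximating matrix is thus within $o(1)$ of $Y$ in total variation.

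*The simulation.* Split the white-noise observation into independent parts with sample sizes $\varepsilon J/2$ and $(1+\varepsilon/2)J$. Obtain $w$ from the first part by Lemma 3(i).

For $i\notin H$, draw $X_i$ from $L\phi$ and set $b_i=\delta(X_i)$. For $i\in H$, draw $X_i\sim N(\theta_i,1)$ and set $b_i=\theta_i$. All draws are independent. By (4.4) and (4.5), $\sum b_i^2$ has mean at most $\{1+o(1)\}J$ and variance $O(\ell^2J)$. It is therefore at most $(1+\varepsilon/2)J$ with high probability.

On that event, split the second part into independent vectors $\tilde y_i\sim N(b_iv,I)$, and output the rows $X_iw+P_w\tilde y_i$. Given $w$, this generates the approximating matrix apart from an event of probability $o(1)$. ∎

Theorem 1 transfers any white-noise procedure to (1.2), giving the right inequality in (1.3). Theorem 2 transfers any procedure for (1.2) to white noise. Since an average over the prior is at most the supremum over $\Theta$, this gives the left inequality.

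## 5 Discussion

The worst-case information about the curve equals the part of the sparse signal that denoising can recover. That part can grow polynomially while remaining a vanishing fraction of the whole. A precisely determined peak is therefore compatible with an unstable set of selected responses. These results are asymptotic and make no claim about the accuracy of the fit to the eighteen fjords.

For a general design, $S/\sigma$ has the form (1.2), with curve $G^\top v/\|G^\top v\|$ and nuisance vector $d\|G^\top v\|u/\sigma$. Theorems 1 and 2 apply to these transformed parameters whenever C1 and C2 hold for them.

Three limitations remain. Condition C2 excludes cases in which $J$ is only polylogarithmic in $m$, so we make no claim on the detection boundary itself. The net in Step 2 has polynomial size for triangles, but can be exponentially large for nonparametric classes. Finally, Proposition 3 covers unit weights and minimization over triangles; it does not cover adaptive weights or unrestricted curves.
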